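\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem$\,\diamond$}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inv}[1]{{#1^\star}^{-1}}
\newcommand{\gen}{\textnormal{gen-err}}

\begin{document}

\title{Lossless Tensorisation of Transportation-Cost Inequalities Beyond the Kullback-Leibler Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Esposito and Gastpar showed that a bound on the Legendre-Fenchel dual of a divergence is equivalent to a bound on differences of expectations. On a sample of size $n$, their hypothesis is itself an $n$-dimensional statement. We show that it can be checked one coordinate at a time, with no loss in the constants, whenever the generator $\varphi$ of the divergence satisfies an explicit inequality in two real variables. The result covers bounds of every shape and all coordinate-wise Lipschitz functions, and the inequality on $\varphi$ is also necessary. Marton's tensorisation theorem for $W_1$ thus extends to a class of divergences that contains the Hellinger integrals of order between $1$ and $2$ and is strictly larger than the Lata{\l}a-Oleszkiewicz class. We also prove, for every $p\geq1$, that $W_p$ inequalities tensorise up to a constant factor if and only if $\varphi(x)/(x\log x)$ is almost increasing. Generalisation error bounds for heavy-tailed and non-additive empirical risks follow.
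\end{abstract}

\section{Introduction}
Since \cite{RZ,XR}, the expected generalisation error of a learning algorithm has been bounded by many measures of the dependence between its input and its output \cite{BZV,LN,MGY}. Esposito and Gastpar \cite{EG} traced such bounds, together with the theorem of Bobkov and G\"otze \cite{BG}, to one equivalence: the dual $\psi$ of a divergence satisfies $\psi(\lambda f)\leq\phi(\lambda)$ for all $\lambda>0$ exactly when a change of measure raises the mean of $f$ by at most $\inv{\phi}$ of the divergence. For a fixed reference measure the conclusion cannot be improved, and Agrawal and Horel \cite{AH} give its optimal form for $\varphi$-divergences. What can be improved is the hypothesis. In applications the reference measure is the law of $n$ independent samples, and the difficulty lies in bounding $\psi$ on that product space. In \cite{EG} this step is an assumption, called the ``$n$-sum property'', which is verified for the Kullback-Leibler (KL) and $\chi^2$ divergences with quadratic $\phi$.

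Several cases are understood. For KL, Marton's coupling and the chain rule handle every $\phi$ and every Lipschitz function \cite{Marton,GL}, and Lacker \cite{Lacker} extends this route to time-consistent risk measures. For $\chi^2$ and quadratic $\phi$ one can tensorise the variance \cite{ABS}. If $1/\varphi''$ is concave, which is the condition of Lata{\l}a and Oleszkiewicz \cite{LO}, then Masiha, Gohari and Yassaee \cite{MGY} show that $D_\varphi$ is superadditive over marginals. This is the closest earlier result. It handles sums, but marginals do not determine the mean of a non-additive function or a Wasserstein distance. The recent tensorisation results of \cite{CCY,EVG} take both measures to be products, whereas the law of a sample given the output of an algorithm is in general not a product.

In this work we determine, among smooth strictly convex generators, the divergences for which one coordinate suffices.
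\begin{itemize}
\item If $\varphi$ satisfies the two-point inequality \eqref{T} below, the conclusion of \cite[Thm.~1]{EG} holds on every product space under one-coordinate hypotheses, for every $\phi$ and for non-additive functions (Theorem~\ref{main}). The constant is sharp for every $n$ and every value of the divergence.
\item Inequality \eqref{T} is necessary, already for the sum of two binary variables. It also characterises the superadditive $\varphi$-divergences (Theorem~\ref{converse}).
\item If a constant factor may be lost, the necessary and sufficient condition is that $\varphi(x)/(x\log x)$ be almost increasing, and this is so for every $W_p$ (Theorem~\ref{approx}).
\end{itemize}

\section{Background and definitions}
As in \cite{EG}, $\mu(f)$ stands for the integral of $f$. All spaces are standard Borel, all functions are measurable, and $\mu,\nu$ are probability measures. A \emph{generator} is a function $\varphi\in C^2(0,\infty)$ with
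\[
\varphi''>0,\qquad \varphi(1)=\varphi'(1)=0,\qquad \varphi(x)/x\to\infty\ \text{ as }x\to\infty,
\]
extended by $\varphi(0)=\varphi(0+)\in(0,\infty]$. The middle condition is a normalisation, and Remark~\ref{sublinear} shows that nothing is lost by the last one. We set $D_\varphi(\nu\|\mu)=\mu(\varphi(d\nu/d\mu))$ if $\nu\ll\mu$, and $D_\varphi(\nu\|\mu)=\infty$ otherwise. The main examples are
\[
\varphi_1(x)=x\log x-x+1,\qquad \varphi_\alpha(x)=\frac{x^\alpha-1-\alpha(x-1)}{\alpha(\alpha-1)}\quad(\alpha>1).
\]
They give the KL divergence $D$ and, up to an affine map, the Hellinger integrals. In particular $D_{\varphi_2}=\chi^2/2$. Let
\begin{equation}\label{young}
\Psi(s)=\sup_{x\geq0}\{s(x-1)-\varphi(x)\}=\varphi^\star(s)-s .
\end{equation}
The supremum is attained at $x(s)=(\varphi')^{-1}(s)$ if $s>\varphi'(0+)$, and at $x(s)=0$ otherwise. Hence $\Psi$ is finite, non-negative, convex and $C^1$, and it tends to $\infty$ at $\pm\infty$. Its derivative $\Psi'=x-1$ runs from $-1$ to $\infty$ and is strictly increasing where it exceeds $-1$. Moreover $\Psi(0)=\Psi'(0)=0$ and $\Psi''(0)=1/\varphi''(1)$. The centred dual of $D_\varphi(\cdot\|\mu)$ is
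\[
\psi_\mu(f)=\inf_{c\in\R}\mu(\Psi(f-c)).
\]
For KL this is $\log\mu(e^{f-\mu(f)})$. For centred $f$ it never exceeds the functional $\mu(\varphi^\star(f))$ used in \cite{EG}. The next lemma is essentially known \cite{BT,AH}, and we prove it in the form we need.

\begin{lemma}\label{centre}
(a) If $\mu(\Psi(f-c))<\infty$ for all $c$, then the equation $\mu(\Psi'(f-c))=0$ has a unique solution $c=m_\mu(f)$, called the centre of $f$, and $\psi_\mu(f)=\mu(\Psi(f-m_\mu(f)))$. For two such functions and $a\in\R$,
\begin{equation}\label{monotone}
f\leq g+a\quad\Longrightarrow\quad m_\mu(f)\leq m_\mu(g)+a .
\end{equation}
(b) If $f\in L^1(\mu)$, then $\psi_\mu(f)=\sup_\nu\{\nu(f)-\mu(f)-D_\varphi(\nu\|\mu)\}$, where $\nu$ ranges over the measures with $f\in L^1(\nu)$.
\end{lemma}
\begin{proof}
(a) Since $-1\leq\Psi'(s)\leq\Psi(s+1)$, the function $J(c)=\mu(\Psi'(f-c))$ is finite, continuous and non-increasing, with limits $\infty$ and $-1$. So it has a root $c$. At a root $\mu(f\geq c)>0$, and therefore $J(c')<0$ for all $c'>c$. The root is thus unique, and
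\begin{equation}\label{level}
m_\mu(f)\geq c\quad\Longleftrightarrow\quad\mu(\Psi'(f-c))\geq0 .
\end{equation}
This gives \eqref{monotone}. By convexity the root minimises $c\mapsto\mu(\Psi(f-c))$.

(b) For a density $\rho$, integrate $(\rho-1)(f-c)\leq\varphi(\rho)+\Psi(f-c)$ to see that the supremum is at most $\psi_\mu(f)$. Conversely, let $f_N$ be $f$ clipped to $[-N,N]$, and let $m_N=m_\mu(f_N)\in[-N,N]$. Then $\rho_N=1+\Psi'(f_N-m_N)$ is a bounded density that attains \eqref{young} at $s=f_N-m_N$, and $(\rho_N-1)(f-f_N)\geq0$. Hence the supremum is at least $\mu(\Psi(f_N-m_N))$. If it is finite, Fatou's lemma shows first that $(m_N)$ is bounded, and then that the supremum is at least $\mu(\Psi(f-m))$ for a limit point $m$.
\end{proof}

A \emph{profile} is any function $\phi:(0,\infty)\to[0,\infty]$. We write
\[
\inv{\phi}(t)=\inf_{\lambda>0}\frac{\phi(\lambda)+t}{\lambda},
\]
which under the usual regularity assumptions is the generalised inverse of the conjugate of $\phi$ \cite[Lemma~2.4]{BLM}. For $\varphi$-divergences, the case used in all the applications of \cite{EG}, the main theorem of that paper and its converse read as follows.

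\begin{theorem*}[{\cite[Thms.~1 and 2]{EG}}]
Let $f\in L^1(\mu)$. Then $\psi_\mu(\lambda f)\leq\phi(\lambda)$ for all $\lambda>0$ if and only if $\nu(f)-\mu(f)\leq\inv{\phi}(D_\varphi(\nu\|\mu))$ for all $\nu$ with $f\in L^1(\nu)$.
\end{theorem*}

\subsection{Optimal Transport Theory}
\begin{definition}
For an arbitrary $d:\X\times\X\to\R$, let $\F(d)$ be the set of functions $f$ with $f(x)-f(y)\leq d(x,y)$ for all $x,y$. A function $F:\X_1\times\dots\times\X_n\to\R$ is \emph{$(d_1,\dots,d_n)$-Lipschitz} if $F(x)-F(y)\leq d_i(x_i,y_i)$ whenever $x$ and $y$ agree outside coordinate $i$.
\end{definition}
If $d$ is a metric, $\F(d)$ consists of the $1$-Lipschitz functions. If $d(x,y)=f(x)-f(y)$, it consists of the translates of the single function $f$.

On a Polish space $(\X,d)$, let $\Pm_p(\X)$ be the set of measures with a finite $p$-th moment and let $\Pi(\nu,\mu)$ be the set of couplings. Put $W_p^p(\nu,\mu)=\inf_{\pi\in\Pi(\nu,\mu)}\pi(d^p)$. Products carry the metric $(\sum_id_i^p)^{1/p}$. We use two standard facts. The first is Kantorovich-Rubinstein duality \cite[Ch.~5]{Villani}: for a continuous pseudo-metric $d$ and measures with finite first moments, $\min_\pi\pi(d)=\sup_{f\in\F(d)}\{\nu(f)-\mu(f)\}$. The second is Marton's coupling bound \cite{Marton}, \cite[App.~A]{GL}: if $\eta_i$ is the conditional law under $\eta$ of coordinate $i$ given the earlier ones, then
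\begin{equation}\label{marton}
W_p^p(\eta,\mu_1\otimes\dots\otimes\mu_n)\leq\sum_{i=1}^n\eta\big(W_p^p(\eta_i,\mu_i)\big).
\end{equation}

\subsection{Learning Theory}
An algorithm maps a sample $S=(Z_1,\dots,Z_n)$ with law $\Pm_S=\Pm_Z^{\otimes n}$ to a random hypothesis $H$. We allow the empirical risk $L_S(h)$ to be any function of $S$ and $h$. The usual choice is the sample mean $\frac1n\sum_i\ell(h,Z_i)$ of a loss $\ell$.
\begin{definition}
Let $L_\Pm(h)=\Pm_S(L_S(h))$. The expected generalisation error is $\gen=\Pm_{SH}(L_S(H)-L_\Pm(H))$, where all integrals are assumed finite.
\end{definition}
The $\varphi$-information is $I_\varphi(S;H)=D_\varphi(\Pm_{SH}\|\Pm_S\Pm_H)=\Pm_H(D_\varphi(\Pm_{S|H}\|\Pm_S))$. For $\varphi_1$ it is the mutual information $I(S;H)$.

\section{Main Result}
We first state and prove the theorem, and then discuss which divergences it covers and how sharp it is.

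\begin{theorem}\label{main}
Let $\varphi$ be a generator such that
\begin{equation}\label{T}
\Psi(s+t)\leq\Psi(s)+\Psi(t)+\varphi''(1)\,\Psi'(s)\Psi'(t)\qquad\text{for all }s,t\in\R.\tag{T}
\end{equation}
Let $\mu=\mu_1\otimes\dots\otimes\mu_n$, and suppose that for each $i$
\begin{equation}\label{hyp}
\psi_{\mu_i}(\lambda f)\leq\phi_i(\lambda)\qquad\text{for all }f\in\F(d_i)\text{ and }\lambda>0 .
\end{equation}
Put $\Phi=\sum_i\phi_i$. Then every $(d_1,\dots,d_n)$-Lipschitz function $F$ satisfies $\psi_\mu(\lambda F)\leq\Phi(\lambda)$ for all $\lambda>0$. Consequently, for every $\nu$ on the product space with $F\in L^1(\mu)\cap L^1(\nu)$,
\begin{equation}\label{concl}
\nu(F)-\mu(F)\leq\inv{\Phi}\big(D_\varphi(\nu\|\mu)\big).
\end{equation}
If all the $\phi_i$ equal $\phi$, the right-hand side is $n\,\inv{\phi}(D_\varphi(\nu\|\mu)/n)$.
\end{theorem}

\begin{proof}
We first check that centres exist. Taking $t=-1$ in \eqref{T} and using $\Psi\geq0$, $\Psi'(-1)<0$ and $\Psi'\geq-1$, we get $|\Psi'|\leq C(1+\Psi)$ for some constant $C$. Then \eqref{T} gives $\Psi(s+t)\leq C_t(1+\Psi(s))$, with $C_t$ independent of $s$. So Lemma~\ref{centre}(a) applies to every $f$ with $\psi_{\mu_i}(f)<\infty$.

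Fix $\lambda$ with $\Phi(\lambda)<\infty$. We remove the coordinates one at a time by setting
\[
F_n=\lambda F,\qquad F_{i-1}(x_1,\dots,x_{i-1})=m_{\mu_i}\big(F_i(x_1,\dots,x_{i-1},\cdot)\big).
\]
We claim that $F_i$ is well defined and $(\lambda d_1,\dots,\lambda d_i)$-Lipschitz. This holds for $i=n$. If it holds for $i$, then each section $F_i(x,\cdot)$ lies in $\lambda\F(d_i)$. By \eqref{hyp} its centre exists, and by \eqref{level} the centre is measurable in $x$. If $x$ and $y$ agree outside a coordinate $j<i$, then $F_i(x,\cdot)\leq F_i(y,\cdot)+\lambda d_j(x_j,y_j)$. By \eqref{monotone} the centres satisfy the same inequality, which proves the claim for $i-1$.

For fixed $x_1,\dots,x_{i-1}$, Lemma~\ref{centre}(a) and \eqref{hyp} give
\[
\mu_i\big(\Psi'(F_i-F_{i-1})\big)=0,\qquad\mu_i\big(\Psi(F_i-F_{i-1})\big)\leq\phi_i(\lambda).
\]
Apply \eqref{T} with $s=F_{i-1}-F_0$ and $t=F_i-F_{i-1}$, and integrate over $x_i$. Since $s$ does not depend on $x_i$, the product term integrates to zero, and
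\[
\mu_i\big(\Psi(F_i-F_0)\big)\leq\Psi(F_{i-1}-F_0)+\phi_i(\lambda).
\]
Integrating over the remaining coordinates and iterating, we obtain $\mu(\Psi(\lambda F-F_0))\leq\Phi(\lambda)$. As $F_0$ is a constant, $\psi_\mu(\lambda F)\leq\Phi(\lambda)$. Finally, Lemma~\ref{centre}(b) gives $\lambda(\nu(F)-\mu(F))\leq\Phi(\lambda)+D_\varphi(\nu\|\mu)$, and optimising over $\lambda$ yields \eqref{concl}.
\end{proof}

\begin{remark}
The case $n=1$, $d_1(x,y)=f(x)-f(y)$, in which \eqref{T} is not needed, is the direct half of Theorem$\,\diamond$. Iterating a pointwise inequality along a martingale is the classical method behind bounds of von Bahr-Esseen type \cite{Pinelis}. Here conditional means are replaced by centres, which cancel the cross term in \eqref{T} and still preserve the Lipschitz property.

The chain rule used in Marton's proof is not available. For $\varphi_\alpha$, the conditional divergence of the second coordinate enters $D_{\varphi_\alpha}(\nu\|\mu)$ with weight $\rho_1^\alpha$, where $\rho_1$ is the density of the first marginal. Where $0<\rho_1<1$, this is smaller than the weight $\rho_1$ that appears in \eqref{marton}.
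\end{remark}

For KL, $\Psi(s)=e^s-1-s$ and \eqref{T} is an identity. The next result supplies further examples.

\begin{proposition}\label{examples}
If $1/\varphi''$ is concave, then \eqref{T} holds. The converse is false. The generator $\varphi_\alpha$ satisfies \eqref{T} if and only if $1\leq\alpha\leq2$.
\end{proposition}
\begin{proof}
Let $w(s)=1/\varphi''(x(s))$ for $s>\varphi'(0+)$, and $w(s)=0$ otherwise. Then $\Psi'(s)=\int_0^sw$, and the left-hand side of \eqref{T} minus the right-hand side is the oriented integral
\begin{equation}\label{double}
\int_0^s\!\!\int_0^t\Big(w(a+b)-\frac{w(a)w(b)}{w(0)}\Big)\,db\,da .
\end{equation}
So \eqref{T} holds provided that
\begin{equation}\label{sign}
ab\,\big(w(0)w(a+b)-w(a)w(b)\big)\leq0\qquad\text{for all }a,b.
\end{equation}
Suppose that $v=1/\varphi''$ is concave. Since $x'=v(x)$, the right derivative of $\log w$ at $s>\varphi'(0+)$ is $v'_+(x(s))$, which is non-increasing. Hence $w$ is log-concave. This implies \eqref{sign}, because $a$ and $b$ lie between $0$ and $a+b$ when $ab>0$, while $0$ and $a+b$ lie between $a$ and $b$ when $ab<0$.

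For $\varphi_\alpha$ we have $v(x)=x^{2-\alpha}$, which is concave if $1\leq\alpha\leq2$. If $\alpha>2$, then $w(s)=(1+(\alpha-1)s)^{(2-\alpha)/(\alpha-1)}$ is strictly log-convex on $[0,\infty)$, so \eqref{double} is positive for $s,t>0$.

Finally, let $k(s)=\max(s,0)^3/(1+s^2)$ and $w(s)=e^{s-k(s)}$. The map $s\mapsto1+\int_0^sw$ is a $C^1$ diffeomorphism of $\R$ onto $(0,\infty)$, and its inverse is the derivative of a generator $\varphi$. The function $k$ is non-decreasing and vanishes on $(-\infty,0]$. It is superadditive on $[0,\infty)$ because $k(s)/s$ increases. Hence \eqref{sign} holds. A positive concave function on $(0,\infty)$ is non-decreasing, but $w(s)=e^{s/(1+s^2)}$ decreases for $s>1$. So $1/\varphi''$ is not concave.
\end{proof}

The constant in \eqref{concl} cannot be reduced for any generator, sample size or divergence budget.

\begin{proposition}\label{sharp}
Fix a generator $\varphi$, $n\geq1$, $t>0$ and $\gamma\in(0,1)$. There are a Bernoulli law $\mu_0$, a profile $\phi$ satisfying \eqref{hyp} for $\mu_0$ and $d(x,y)=|x-y|$, and a measure $\nu$ with $D_\varphi(\nu\|\mu_0^{\otimes n})\leq t$, such that $F(x)=\sum_ix_i$ satisfies
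$\nu(F)-\mu_0^{\otimes n}(F)\geq\gamma\,n\,\inv{\phi}(t/n)$.
\end{proposition}
\begin{proof}
For large $K$, let $\mu_0$ have mean $\varepsilon=\gamma t/(n\varphi(K))$, so that $K\varepsilon\to0$ as $K\to\infty$. Choosing $c=\lambda f(0)$ shows that $\phi(\lambda)=\varepsilon\max\{\Psi(\lambda),\Psi(-\lambda)\}$ satisfies \eqref{hyp}. At $\lambda=\varphi'(K)$ we have $\Psi(\lambda)+\varphi(K)=\lambda(K-1)$, and $\Psi(-\lambda)\leq\lambda\leq\Psi(\lambda)$ for large $K$. Hence $\inv{\phi}(t/n)\leq\varepsilon(K-1)/\gamma$.

Let $\nu$ have density $K$ at every point except the origin. Its density at the origin is $1-O(nK\varepsilon)$, so its divergence is at most $n\varepsilon\varphi(K)+o(1)=\gamma t+o(1)$. Moreover $\nu(F)-\mu_0^{\otimes n}(F)=n\varepsilon(K-1)$.
\end{proof}

Since nothing is lost, several divergences can be tensorised at once.

\begin{corollary}\label{several}
Let $\mathbf D$ be a vector of $k$ divergences whose generators satisfy \eqref{T}. Let $G:[0,\infty)^k\to[0,\infty)$ be continuous, concave and non-decreasing in each variable. Suppose that $\F(d_i)\subset L^1(\mu_i)$ and that
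$\eta(f)-\mu_i(f)\leq G(\mathbf D(\eta\|\mu_i))$
for all $i$, all $f\in\F(d_i)$ and all $\eta$ for which the terms are finite. Then, for $F$ and $\nu$ as in Theorem~\ref{main} with $\mathbf D(\nu\|\mu)$ finite,
\[
\nu(F)-\mu(F)\leq n\,G\big(\mathbf D(\nu\|\mu)/n\big).
\]
\end{corollary}
\begin{proof}
The function $G$ is the infimum of its affine majorants $u\mapsto b+a\cdot u$ with all $a_j>0$. For such a majorant, $a\cdot\mathbf D$ is a $\varphi$-divergence. Its generator satisfies \eqref{T}, since \eqref{T} is equivalent to condition (c) of Theorem~\ref{converse} below, which is linear in $\varphi$. (The proof of that theorem does not use this corollary.) By Lemma~\ref{centre}(b), the corresponding dual is at most $b$ on $\F(d_i)$. Theorem~\ref{main} at $\lambda=1$ gives $\nu(F)-\mu(F)\leq nb+a\cdot\mathbf D(\nu\|\mu)$. Take the infimum over the majorants.
\end{proof}

\section{Generalisation Error Bounds}
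Theorem~\ref{main} turns the ``$n$-sum'' assumption of \cite[Cor.~2]{EG} into a condition on the divergence alone. It also frees the empirical risk from being a sum.

\begin{corollary}\label{gen}
Let $\varphi$ satisfy \eqref{T}. Suppose that for every $h$ the map $s\mapsto nL_s(h)$ is $(d_h,\dots,d_h)$-Lipschitz, and that $\psi_{\Pm_Z}(\lambda f)\leq\phi(\lambda)$ for all $f\in\F(d_h)$ and $\lambda>0$. Then
\[
\gen\leq\inv{\phi}\big(I_\varphi(S;H)/n\big).
\]
For the sample mean it suffices that $\psi_{\Pm_Z}(\lambda\ell(h,\cdot))\leq\phi(\lambda)$ for all $h$ and $\lambda>0$.
\end{corollary}
\begin{proof}
By Theorem~\ref{main}, for almost every $h$,
\[
n\lambda\big(\Pm_{S|H=h}(L_S(h))-L_\Pm(h)\big)\leq n\phi(\lambda)+D_\varphi(\Pm_{S|H=h}\|\Pm_S).
\]
Average over $h$ and optimise over $\lambda$. For the sample mean take $d_h(z,z')=\ell(h,z)-\ell(h,z')$.
\end{proof}

\begin{remark}
The profile obtained for the empirical risk is $n\phi(\lambda/n)$, while the one postulated in \cite{EG} is $\phi(\lambda)/n$. They agree for quadratic $\phi$, and the first is no larger whenever $\phi(\lambda)/\lambda^2$ is non-decreasing. The second cannot hold for every $\phi$: for KL, fair signs and $\phi=\log\cosh$, it fails as $\lambda\to\infty$.
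\end{remark}

Combining two divergences gives a bound for heavy-tailed losses whose first term is that of \cite{XR}, with the variance in place of the sub-Gaussian constant.

\begin{corollary}\label{heavy}
Let $1<\alpha\leq2$ and $\beta=\alpha/(\alpha-1)$. Suppose that for every $h$ the centred loss $\ell(h,Z)-\Pm_Z(\ell(h,Z))$ has $L^2$ norm at most $\sigma$ and $L^\beta$ norm at most $M$. Suppose also that replacing one sample point $z$ by $z'$ changes $L_s(h)$ by at most $|\ell(h,z)-\ell(h,z')|/n$. Then
\[
|\gen|\leq\sigma\sqrt{\frac{2I(S;H)}{n}}+M\Big(\frac{2I_{\varphi_\alpha}(S;H)}{n}\Big)^{1/\alpha}.
\]
\end{corollary}
\begin{proof}
We claim that $|x-1|\leq(2\varphi_1(x))^{1/2}+(2\varphi_\alpha(x))^{1/\alpha}$. For $x\leq1$ this follows from $\varphi_1''\geq1$. For $x=1+u>1$, put $q=u/x$. Since $\varphi_1''$ and $\varphi_\alpha''$ are non-increasing, $2\varphi_1(x)\geq u^2/x$ and $2\varphi_\alpha(x)\geq u^2x^{\alpha-2}$. The two terms are therefore at least $u/x=u(1-q)$ and $uq^{(2-\alpha)/\alpha}\geq uq$, which proves the claim.

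Let $d_h(z,z')=|\ell(h,z)-\ell(h,z')|$. Each $f\in\F(d_h)$ has the form $g(\ell(h,\cdot))$ with $g$ a $1$-Lipschitz function on $\R$. With $c=g(\Pm_Z(\ell(h,Z)))$ we have $\|f-c\|_2\leq\sigma$ and $\|f-c\|_\beta\leq M$. The claim and H\"older's inequality give
\[
\eta(f)-\Pm_Z(f)\leq\sigma\big(2D(\eta\|\Pm_Z)\big)^{1/2}+M\big(2D_{\varphi_\alpha}(\eta\|\Pm_Z)\big)^{1/\alpha},
\]
a weighted Pinsker inequality of the kind studied in \cite{BD}. Apply Corollary~\ref{several} to $\pm nL_s(h)$ and $\nu=\Pm_{S|H=h}$, and average over $h$ using Jensen's inequality.
\end{proof}

Sorting contracts the $\ell_1$ distance, so the assumption on $L_s(h)$ holds for every weighted sum of the ordered losses with weights in $[-1/n,1/n]$. After rescaling, this covers trimmed means and the empirical conditional value at risk.

\subsection{Recovering known results}
With $\phi(\lambda)=\sigma^2\lambda^2/2$ and $\varphi_1$, Corollary~\ref{gen} is the bound $\sqrt{2\sigma^2I(S;H)/n}$ of \cite{XR}. For $\varphi_2$ one has $\psi_\mu(f)\leq\mathrm{Var}_\mu(f)/2$, and the bound becomes $\sqrt{\sigma^2\chi^2(\Pm_{SH}\|\Pm_S\Pm_H)/n}$, which implies \cite[Cor.~4]{EG}. For sample means and concave $1/\varphi''$, both corollaries can also be obtained by combining the individual-sample method of \cite{BZV} with the superadditivity proved in \cite{MGY}.

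\section{Transportation-Cost Inequalities}
We now go in the opposite direction and show that \eqref{T} cannot be weakened. As a by-product, a divergence that tensorises for sums automatically does so for all Lipschitz functions.

\begin{theorem}\label{converse}
For a generator $\varphi$, the following are equivalent.
\begin{itemize}
\item[(a)] Inequality \eqref{T} holds.
\item[(b)] Hypothesis \eqref{hyp} always implies \eqref{concl}.
\item[(c)] $\sum_iD_\varphi(\nu_i\|\mu_i)\leq D_\varphi(\nu\|\mu)$ for every product $\mu=\bigotimes_i\mu_i$ and every $\nu$ with marginals $\nu_i$.
\item[(d)] $\sum_iI_\varphi(Z_i;H)\leq I_\varphi(Z_1,\dots,Z_n;H)$ for every $H$ and all independent, not necessarily identically distributed, $Z_i$.
\item[(e)] $\psi_{\mu_1\otimes\mu_2}(f_1(x_1)+f_2(x_2))\leq\psi_{\mu_1}(f_1)+\psi_{\mu_2}(f_2)$ whenever both factors are two-point spaces.
\end{itemize}
\end{theorem}
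\begin{proof}
(a)$\Rightarrow$(b) is Theorem~\ref{main}.

(b)$\Rightarrow$(c). Assume $\nu\ll\mu$. For bounded $f_i$, take $d_i(x,y)=f_i(x)-f_i(y)$, $\phi_i(\lambda)=\psi_{\mu_i}(\lambda f_i)$ and $F(x)=\sum_if_i(x_i)$. Choosing $\lambda=1$ in \eqref{concl} gives
\[
\sum_i\big\{\nu_i(f_i)-\mu_i(f_i)-\mu_i(\Psi(f_i))\big\}\leq D_\varphi(\nu\|\mu).
\]
Let $\rho_i=d\nu_i/d\mu_i$, let $\rho_{i,N}$ be $\rho_i$ clipped to $[1/N,N]$, and take $f_i=\varphi'(\rho_{i,N})$. Then
\[
(\rho_i-1)f_i-\Psi(f_i)=\varphi(\rho_{i,N})+f_i\,(\rho_i-\rho_{i,N})\geq\varphi(\rho_{i,N}).
\]
Let $N\to\infty$ and use monotone convergence.

(c)$\Rightarrow$(d). Apply (c) to the conditional law of $(Z_1,\dots,Z_n)$ given $H$, and average.

(d)$\Rightarrow$(e). Let $\nu\ll\mu=\mu_1\otimes\mu_2$. For small $\varepsilon$, let $H$ be Bernoulli with mean $\varepsilon$. Give $(Z_1,Z_2)$ the law $\nu$ on $\{H=1\}$ and the law $(\mu-\varepsilon\nu)/(1-\varepsilon)$ on $\{H=0\}$. Then $(Z_1,Z_2)$ has law $\mu$. The second conditional law has density $1+O(\varepsilon)$, so $I_\varphi(Z_1,Z_2;H)=\varepsilon D_\varphi(\nu\|\mu)+O(\varepsilon^2)$, and similarly for each marginal. Letting $\varepsilon\to0$ in (d) gives the inequality in (c) for $\nu$. Lemma~\ref{centre}(b) now yields (e).

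(e)$\Rightarrow$(a). Since $\psi_\mu(f)$ depends only on the law of $f$, we write $\psi(U)$ for a random variable $U$. Fix $s,t\neq0$, as \eqref{T} is otherwise trivial. Let $U$ take two values and satisfy $\E\Psi'(U)=0$, so that $\psi(U)=\E\Psi(U)$. Let $V$ be independent of $U$, equal to $t$ with probability $b$ and to $0$ otherwise. Then $\psi(V)\leq b\Psi(t)$. If $c_b$ is the centre of $U+V$, (e) gives
\[
(1-b)\psi(U)+b\,\E\Psi(U+t-c_b)\leq\psi(U+V)\leq\psi(U)+b\Psi(t).
\]
As $b\to0$ the numbers $c_b$ stay bounded, and every limit point is a centre of $U$. Hence $c_b\to0$. Subtracting $\psi(U)$ and dividing by $b$, we obtain in the limit
\begin{equation}\label{EQ}
\E\,Q(U)\leq0,\qquad\text{where }Q(y)=\Psi(y+t)-\Psi(y)-\Psi(t).
\end{equation}
Now let $u$ have the sign opposite to that of $s$. Let $U$ equal $s$ with probability $a$ and $u$ with probability $1-a$, where $(1-a)/a=-\Psi'(s)/\Psi'(u)>0$. Then $\E\Psi'(U)=0$, and \eqref{EQ} reads
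\[
Q(s)\leq\Psi'(s)\,\frac{Q(u)}{\Psi'(u)} .
\]
Since $Q(0)=0$, $Q'(0)=\Psi'(t)$ and $\Psi''(0)=1/\varphi''(1)$, letting $u\to0$ gives \eqref{T}.
\end{proof}

\begin{example}
Without \eqref{T}, the conclusion can fail for two fair signs and a quadratic profile. We have $\varphi_3(1+u)=u^2/2+u^3/6$. For one fair sign, the density $1+\theta x$ has mean $\theta$ and divergence $\theta^2/2$, so $\phi(\lambda)=\lambda^2/2$ is a valid profile. For two signs and $0<\theta\leq1/3$, the density $1+\theta(x+y)-\theta^2xy$ has divergence $\theta^2-\theta^4/2$. Under it, $x+y$ has mean $2\theta$, which exceeds the bound $2\sqrt{\theta^2-\theta^4/2}$ in \eqref{concl}.
\end{example}

In the language of transport, Theorem~\ref{main} says that Marton's coupling inequality holds unchanged for $D_\varphi$.

\begin{corollary}\label{coupling}
Let $\varphi$ satisfy \eqref{T}. Let $(\X_i,d_i)$ be Polish spaces and $\mu_i\in\Pm_1(\X_i)$. Let $\xi_i:[0,\infty)\to[0,\infty]$ be convex and lower semi-continuous with $\xi_i(0)=0$, and suppose that $\xi_i(W_1(\eta,\mu_i))\leq D_\varphi(\eta\|\mu_i)$ for all $\eta\in\Pm_1(\X_i)$. Then for every $\nu\in\Pm_1(\X_1\times\dots\times\X_n)$ there is a coupling $\pi$ of $\nu$ and $\mu=\bigotimes_i\mu_i$ such that
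\[
\sum_{i=1}^n\xi_i\big(\pi(d_i(X_i,Y_i))\big)\leq D_\varphi(\nu\|\mu).
\]
In particular, if all the $\xi_i$ equal $\xi$, then $n\,\xi(W_1(\nu,\mu)/n)\leq D_\varphi(\nu\|\mu)$.
\end{corollary}
\begin{proof}
Let $\xi_i^\star(\lambda)=\sup_{u\geq0}\{\lambda u-\xi_i(u)\}$, and fix $\lambda_i\geq0$ with $\xi_i^\star(\lambda_i)<\infty$. By Lemma~\ref{centre}(b), $\psi_{\mu_i}\leq\xi_i^\star(\lambda_i)$ on $\F(\lambda_id_i)$. Theorem~\ref{main} at $\lambda=1$ and Kantorovich-Rubinstein duality for $\sum_i\lambda_id_i$ give
\[
\min_{\pi\in\Pi(\nu,\mu)}\sum_i\big\{\lambda_i\pi(d_i)-\xi_i^\star(\lambda_i)\big\}\leq D_\varphi(\nu\|\mu).
\]
The sum is affine and lower semi-continuous in $\pi$ on the compact convex set $\Pi(\nu,\mu)$. It is concave and upper semi-continuous in $(\lambda_i)$. By Sion's minimax theorem, the supremum over $(\lambda_i)$ can be taken inside the minimum, where it equals $\sum_i\xi_i(\pi(d_i))$. The last assertion follows from the convexity and monotonicity of $\xi$.
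\end{proof}

We finally allow a constant factor. This brings in all the distances $W_p$ and many more divergences, and the answer does not depend on $p$. A known instance is the inequality $W_2^2\leq C\chi^2$, which tensorises up to a constant through its equivalence with the Poincar\'e inequality \cite{Liu}.

\begin{theorem}\label{approx}
Let $\varphi$ be a generator and $p\geq1$. The following are equivalent.
\begin{itemize}
\item[(a)] There is $A<\infty$ such that $\dfrac{\varphi(x)}{x\log x}\leq A\,\dfrac{\varphi(y)}{y\log y}$ whenever $2\leq x\leq y$.
\item[(b)] There is $C=C(\varphi,p)<\infty$ with the following property. For every $n$, if the measures $\mu_i\in\Pm_p(\X_i)$ satisfy $W_p^p(\cdot,\mu_i)\leq\inv{\phi_i}(D_\varphi(\cdot\|\mu_i))$, then $\mu=\bigotimes_i\mu_i$ and $\Phi=\sum_i\phi_i$ satisfy
\[
W_p^p(\nu,\mu)\leq C\,\inv{\Phi}\big(D_\varphi(\nu\|\mu)\big)\qquad\text{for all }\nu.
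\]
\item[(c)] Statement (b) holds for powers of Bernoulli laws.
\end{itemize}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). The idea is that $D_\varphi$ obeys an approximate chain rule once $\nu$ is mixed with $\mu$.

\emph{Step 1: mixing.} For any $\mu\in\Pm_p$, any $\nu$ and $\nu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\nu$ with $0<\varepsilon<1$,
\begin{equation}\label{mix}
W_p(\nu,\mu)\leq(p/\varepsilon)\,W_p(\nu_\varepsilon,\mu).
\end{equation}
Indeed, both sides are infinite if $\nu\notin\Pm_p$. Otherwise, leaving the mass $\varepsilon\nu$ in place shows that $W_p(\nu,\nu_\varepsilon)\leq(1-\varepsilon)^{1/p}W_p(\nu,\mu)\leq(1-\varepsilon/p)W_p(\nu,\mu)$, and the triangle inequality gives \eqref{mix}.

Now let $D_\varphi(\nu\|\mu)<\infty$, $\rho=d\nu/d\mu$, $g=(1+\rho)/2$ and $\eta=g\mu$. Let $g_i\geq1/2$ be the conditional mean of $g$ under $\mu$ given the first $i$ coordinates, and put $r_i=g_i/g_{i-1}$. The conditional laws in \eqref{marton} are $\eta_i=r_i\mu_i$. Apply \eqref{mix} with $\varepsilon=1/2$, then \eqref{marton}, then \eqref{mix} with $\varepsilon=1/8$ in each coordinate, and then the hypothesis on $\mu_i$. For every $\lambda>0$ this gives
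\begin{equation}\label{reduce}
\lambda W_p^p(\nu,\mu)\leq(16p^2)^p\big(\Phi(\lambda)+\Sigma\big),\qquad\Sigma=\sum_i\mu\big(g_{i-1}\varphi(u_i)\big),\qquad u_i=\frac{7+r_i}{8}.
\end{equation}
It remains to bound $\Sigma$ by a multiple of $D_\varphi(\nu\|\mu)$.

\emph{Step 2: small ratios.} Both $\varphi$ and $\varphi_1$ vanish only at $1$, and exactly to second order. Hence $\varphi((7+r)/8)\leq C_1\varphi_1(r)$ on $[0,9]$. Using (a) with $x=2$, we also get $\varphi_1\leq C_2\varphi$ on $[0,\infty)$. Here $C_1,C_2$ depend only on $\varphi$. By the chain rule and the convexity of KL, the events $\{r_i\leq9\}$ contribute to $\Sigma$ at most
\[
C_1D(\eta\|\mu)\leq C_1D(\nu\|\mu)\leq C_1C_2D_\varphi(\nu\|\mu).
\]

\emph{Step 3: large ratios.} The rest of $\Sigma$ is $B=\sum_i\eta(\mathbf 1_{\{r_i>9\}}\varphi(u_i)/r_i)$. Call $i$ \emph{lasting} if $r_i>9$ and $g_j\geq g_i/2$ for all $j\geq i$. The process $(1/g_j)$ is a positive martingale under $\eta$. By Doob's maximal inequality, given the first $i$ coordinates, an index with $r_i>9$ is lasting with $\eta$-probability at least $1/2$. Therefore
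\[
B\leq2\,\eta\Big(\sum_{i\text{ lasting}}\frac{\varphi(u_i)}{r_i}\Big).
\]
Suppose that the lasting indices are $i_1<\dots<i_k$, with $k\geq1$. Then $g_{i_1}\geq r_{i_1}/2$, $g_{i_{l+1}}\geq r_{i_{l+1}}g_{i_l}/2$ and $g\geq g_{i_k}/2$. Also $2\leq u_i\leq r_i/4$ when $r_i>9$. Hence $g\geq\prod_l(r_{i_l}/4)\geq\prod_lu_{i_l}\geq2$, and in particular $\rho\geq g$. By (a),
\[
\sum_l\frac{\varphi(u_{i_l})}{r_{i_l}}\leq\frac A4\,\frac{\varphi(\rho)}{\rho\log\rho}\sum_l\log u_{i_l}\leq\frac A4\,\frac{\varphi(\rho)}{g}.
\]
Thus $B\leq\frac A2D_\varphi(\nu\|\mu)$. Inserting both estimates in \eqref{reduce} and optimising over $\lambda$ proves (b).

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). We may assume $C\geq1$. The function $L(x)=\varphi(x)/x$ is increasing on $[1,\infty)$. Fix $x\geq2$, put $\theta=1/(8C)$, and let $\mu_0$ be Bernoulli with mean $\varepsilon=\theta/x$. A Bernoulli law $\eta$ with mean $q$ has $W_p^p(\eta,\mu_0)=|q-\varepsilon|$. This is at most $\theta$ if $q\leq\theta$. If $q>\theta$, then $D_\varphi(\eta\|\mu_0)\geq qL(q/\varepsilon)\geq qL(x)$. In both cases
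\[
W_p^p(\eta,\mu_0)\leq\theta+D_\varphi(\eta\|\mu_0)/L(x).
\]
This is the inequality with the profile that equals $\theta L(x)$ at $\lambda=L(x)$ and is infinite elsewhere.

Let $\nu=\frac12(\mu_0^{\otimes n}+\delta_{(1,\dots,1)})$. Comparing the expected numbers of ones gives $W_p^p(\nu,\mu_0^{\otimes n})\geq n/4$, while $D_\varphi(\nu\|\mu_0^{\otimes n})\leq\varphi(1/2)+L(\varepsilon^{-n})$. So (c) yields, for all $n\geq1$,
\[
nL(x)\leq8C\big(\varphi(1/2)+L((8Cx)^n)\big)\leq C'L((8Cx)^n),\qquad C'=8C\Big(1+\frac{\varphi(1/2)}{L(2)}\Big).
\]
Note that $\log(8Cx)\leq b\log x$ with $b=\log_2(16C)$. If $y\geq8Cx$, take $n=\lfloor\log y/\log(8Cx)\rfloor\geq\log y/(2b\log x)$ to get $L(x)/\log x\leq2bC'L(y)/\log y$. If $x\leq y<8Cx$, the same bound follows from $L(x)\leq L(y)$ and $\log y\leq b\log x$.
\end{proof}

Every $\varphi_\alpha$ satisfies condition (a). The Hellinger integrals of \cite[Thm.~3]{EG}, normalised as above, therefore tensorise up to a constant for all $\alpha>1$ and all $p$. For $p=1$ they do so without loss exactly when $\alpha\leq2$. A generator that grows like $x(\log x)^\gamma$ satisfies (a) exactly when $\gamma\geq1$.

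\begin{remark}\label{sublinear}
Suppose that $\varphi$ has all the properties of a generator except superlinear growth, as for the reverse KL and squared Hellinger divergences. A fair coin $\mu_0$ then satisfies $W_p^p\leq c\sqrt{D_\varphi}$ for some $c$. However, $\frac12(\mu_0^{\otimes n}+\delta_{(1,\dots,1)})$ has bounded divergence from $\mu_0^{\otimes n}$ and transport cost $n/4$. Such divergences do not tensorise even up to a constant.
\end{remark}

\section{Conclusions}
For $\varphi$-divergences, the hypothesis of the Esposito-Gastpar theorem on a product space can be replaced without loss by its one-coordinate version precisely when \eqref{T} holds. The chain rule, which is the usual explanation of tensorisation for KL, is thus not needed for $W_1$. Up to a constant factor, tensorisation for every $W_p$ is decided by the growth of $\varphi(x)/(x\log x)$. Two questions are not settled here. We do not know which divergences tensorise without loss for $W_p$ with $p>1$. Moreover, the converse in Theorem~\ref{converse} uses two different factors, and we do not know whether \eqref{T} remains necessary when all the factors are required to be equal.

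\end{document}
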